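# When Does Stability Imply Solvability? A Sharp Criterion for Expansive Maps and Variational Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider maps of a separable Hilbert space whose Galerkin sections are uniformly expansive. Such a map is onto, and the Galerkin method converges, if it has locally a concave modulus of continuity $\omega$ with $\int_0^1 t\,\omega(t)^{-4}dt=\infty$. This includes the Hölder exponent $1/2$ and requires neither monotonicity nor compactness. For every concave modulus with a finite integral, we construct such a map which has this modulus on bounded sets and is not onto. We deduce existence, convergence and sensitivity results for stably discretized variational inclusions and quasi-variational inequalities.

## 1. INTRODUCTION

Adly [1] studied the variational inclusion

$$\mathrm{VI}(T,A,B,S)\qquad \text{find } \bar u\in H \text{ such that } 0\in (A-B)(\bar u)+T(S(\bar u)),$$

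where

(i) $H$ is a real Hilbert space, which we take separable and infinite-dimensional;

(ii) $T:H\rightrightarrows H$ is maximal monotone;

(iii) $S,A,B:H\to H$ are single-valued.

In [1] the monotonicity and Lipschitz constants of the data are measured against $S$. The purpose is to admit maps $S$ which are not strongly monotone and not Lipschitz, and in [1, Section 5] the map $S$ is taken to be expansive. The proofs use the substitution $z=S(u)$, so they tacitly require $S$ to be onto. A continuous expansive map is onto in finite dimension, but not in $H$. For instance, if $S$ is the right shift of $\ell^2$, $A=S-e_1$, $B=0$ and $T=0$, there is no solution.

The shift is exposed as soon as it is discretized, since its finite sections are singular. Let us therefore fix nonzero finite-dimensional subspaces $H_1\subsetneq H_2\subsetneq\cdots$ with dense union, and let $P_n$ be the orthogonal projection onto $H_n$. A continuous map $S$ is *stable* if there is $\rho>0$ such that

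$$|P_nS(u)-P_nS(v)|\ge\rho|u-v|\qquad\text{for all } n \text{ and all } u,v\in H_n. \tag{1.1}$$

Each Galerkin equation

$$P_nS(u_n)=P_ny,\qquad u_n\in H_n, \tag{1.2}$$

then has a unique solution, which is Lipschitz in $y$ uniformly in $n$. Does it follow that $S(u)=y$ has a solution?

We show that the answer is governed by the modulus of continuity $\omega$ of $S$, assumed concave, through the condition

$$\int_0^1\frac{t\,dt}{\omega(t)^4}=\infty. \tag{1.3}$$

If (1.3) holds, every stable map which locally has modulus $O(\omega)$ is onto, and the solutions of (1.2) converge strongly. If (1.3) fails, some stable map with modulus $O(\omega)$ on bounded sets has a nowhere dense range. The following special cases indicate the scope of the result.

(i) For $\omega(t)=t^a$, stability implies solvability exactly when $a\ge1/2$. For $\omega(t)=t^{1/2}(\log 1/t)^{\beta}$ near $0$, it does so exactly when $\beta\le1/4$.

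(ii) Let $A$ be Lipschitz and $\alpha$-strongly monotone with respect to $S$, and let $B$ be $\gamma$-Lipschitz with respect to $S$, with $\gamma<\alpha$. Then (1.3) is necessary and sufficient for all such problems $\mathrm{VI}(T,A,B,S)$, with $S$ stable and locally of modulus $O(\omega)$, to be solvable.

(iii) The projection onto a convex set is in general only $1/2$-Hölder with respect to the Hausdorff distance. Quasi-variational inequalities with Lipschitz data therefore lie exactly at the critical exponent, and the positive result applies when their Galerkin sections are stable.

Condition (1.1) is the approximation-stability of Petryshyn's theory. For a continuous stable map, surjectivity, strong convergence of (1.2) for every $y$, and A-properness are known to be equivalent [16; 17, Chapter 34]. They are usually verified from additional structure, such as linearity (see also [2]), weak continuity, monotonicity or compactness. Recent work obtains quasi-orthogonality of successive Galerkin solutions for stable linear problems [9] and for a class of monotone ones [10]. We know of no earlier example in Hilbert space for which the three equivalent properties fail, and of no earlier sharp regularity condition for them. Nirenberg's problem [15], answered negatively by Ives and Preiss [12], is a related but different question: it concerns expansive maps whose range has an interior point, with no condition on the sections.

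Several of our tools are borrowed. Proving surjectivity by descent from an almost nearest point is standard in normal solvability and metric regularity [7, 11]. Our multiscale estimate is the Markov convexity of Hilbert space, due to Lee, Naor and Peres [14] and rooted in Bourgain's work on trees [6]. Weakly null increments are used in a related way in [13]. The description of a vector by its signs and tail norms goes back to Kadets (see [5]).

Section 2 fixes the notation. Section 3 proves that (1.3) is sufficient and gives a perturbed algorithm. Section 4 proves that it is necessary. Section 5 treats parametric quasi-variational inequalities.

## 2. PRELIMINARIES AND NOTATIONS

We write $|\cdot|$ for the norm of $H$ and $\mathbb B(u,r)$ for the closed ball of center $u$ and radius $r>0$. The letter $\Omega$ denotes an open subset of $H$.

A *modulus* is a concave homeomorphism $\omega$ of $[0,\infty)$. Thus $\omega$ is subadditive and $\omega(t)/t$ is nonincreasing. A map $F$ is *$\omega$-continuous* on a set if $|F(u)-F(v)|\le C\omega(|u-v|)$ on that set for some $C$. It is *locally $\omega$-continuous* if this holds near each point.

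For a maximal monotone $T$ and $\lambda>0$, the resolvent $J_\lambda^T=(I+\lambda T)^{-1}$ is everywhere defined and nonexpansive. Graph convergence of maximal monotone operators is equivalent to pointwise convergence of their resolvents [3, Proposition 3.60].

We call $(A,B)$ *admissible for $S$* if there are constants $0\le\gamma<\alpha\le k$ such that, for all $u,v$,

$$\langle A(u)-A(v),S(u)-S(v)\rangle\ge\alpha|S(u)-S(v)|^2,$$

$$|A(u)-A(v)|\le k|S(u)-S(v)|,\qquad |B(u)-B(v)|\le\gamma|S(u)-S(v)|.$$

These are the hypotheses of [1, Corollary 3.3], with $\gamma<\alpha$ added. The addition is needed, as $S=A=I$, $B=I+e_1$, $T=0$ shows.

A *$\rho$-stable approximation* of a continuous map $F:\Omega\to H$ is a sequence of continuous maps $F_n:\Omega\cap H_n\to H_n$ such that

$$|F_n(u)-F_n(v)|\ge\rho|u-v|\qquad(u,v\in\Omega\cap H_n), \tag{2.1}$$

$$\sup_{u\in D\cap H_n}|F_n(u)-P_nF(u)|\to0\qquad\text{for each closed ball } D\subset\Omega. \tag{2.2}$$

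In particular $F_n(P_nu)\to F(u)$ for each $u\in\Omega$. We call $F$ *stable on $\Omega$* if one can take $F_n=P_nF$.

**Lemma 2.1.** *Let $\omega$ be a modulus and put $\psi(z)=\big(\omega^{-1}(\sqrt z)\big)^2$. Then $\psi(z)/z$ is nondecreasing, and*

$$\psi(z)\ge\psi(z_0)\,(z/z_0-1)\qquad(z\ge0,\ z_0>0). \tag{2.3}$$

*For any $z_0>0$, condition (1.3) is equivalent to $\int_0^{z_0}\psi(z)z^{-3}dz=\infty$.*

*Proof.* If $z=\omega(t)^2$, then $\psi(z)/z=(t/\omega(t))^2$. This gives the first assertion, and hence (2.3) for $z\ge z_0$. For $z<z_0$ the right side of (2.3) is negative. Finally, if $z_0=\omega(t_0)^2$, Fubini's theorem gives

$$\int_0^{z_0}\frac{\psi(z)}{z^3}dz=\int_0^{t_0}2t\int_{\omega(t)^2}^{z_0}\frac{dz}{z^3}\,dt=\int_0^{t_0}t\big(\omega(t)^{-4}-z_0^{-2}\big)dt.\qquad\blacksquare$$

**Lemma 2.2.** *Let $a\in H_n$ and $D=\mathbb B(a,r)\cap H_n$. Let $G:D\to H_n$ be continuous, with $|G(u)-G(v)|\ge\rho|u-v|$. Then $G(D)$ contains $W=\{y\in H_n:|y-G(a)|<\rho r\}$.*

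*Proof.* The image of the boundary of $D$ misses $W$. Hence the nonempty set $W\cap G(D)$ is open in $W$, by invariance of domain. It is closed in $W$ by compactness, and $W$ is connected. ∎

We shall also use the variational principle in the following form.

**Theorem 2.3** (Ekeland [8]). *Let $f\ge0$ be continuous on a complete metric space $(X,d)$, let $u_0\in X$, and let $\kappa>0$. There is $\bar u\in X$ such that $f(\bar u)+\kappa d(\bar u,u_0)\le f(u_0)$ and $f(u)\ge f(\bar u)-\kappa d(u,\bar u)$ for all $u\in X$.*

## 3. AN EXISTENCE RESULT FOR STABLE PROBLEMS

Stability produces approximate solutions whose residuals are small only in the weak topology. We isolate this property.

**Definition 3.1.** A map $F:\Omega\to H$ is *weakly $\rho$-covering* if the following holds for each ball $\mathbb B(u,r)\subset\Omega$ on which $F$ is bounded: the weak closure of $F(\mathbb B(u,r))$ contains every $y$ with $|y-F(u)|<\rho r$.

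**Lemma 3.1.** *Let $(F_n)$ be a $\rho$-stable approximation of $F$. If $\mathbb B(u,r)\subset\Omega$ and $|y-F(u)|<\rho r$, then $F_n(u_n)=P_ny$ has a solution $u_n\in\mathbb B(u,r)\cap H_n$ for all large $n$. Moreover, $F$ is weakly $\rho$-covering.*

*Proof.* Choose $r'<r$ with $|y-F(u)|<\rho r'$. For large $n$ we have $\mathbb B(P_nu,r')\subset\mathbb B(u,r)$ and $|P_ny-F_n(P_nu)|<\rho r'$, so Lemma 2.2 gives $u_n$. By (2.2), $P_nF(u_n)\to y$. If $F$ is bounded on the ball, the vectors $(I-P_n)F(u_n)\in H_n^\perp$ are bounded and hence tend weakly to $0$. Thus $F(u_n)$ tends weakly to $y$. ∎

**Lemma 3.2.** *Let $(u_j)_{j\in\mathbb Z}$ be a sequence in $H$ with finitely many nonzero increments. Then*

$$\sum_{h\in\{1,2,4,\dots\}}h^{-2}\sum_{c\in\mathbb Z}|u_{c+h}-2u_c+u_{c-h}|^2\le4\sum_{c\in\mathbb Z}|u_{c+1}-u_c|^2.$$

*Proof.* Put $D_h=\sum_c|u_{c+h}-u_c|^2$. By the parallelogram law, the inner sum on the left is $4D_h-D_{2h}$. The terms $4\big(h^{-2}D_h-(2h)^{-2}D_{2h}\big)$ telescope. ∎

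The next statement is an open mapping theorem. It involves no discretization.

**Theorem 3.3.** *Assume that*

(i) *the modulus $\omega$ satisfies (1.3);*

(ii) *$F:\Omega\to H$ is locally $\omega$-continuous and weakly $\rho$-covering.*

*If $\mathbb B(u_0,r)\subset\Omega$ and $|y-F(u_0)|<\rho r$, then $y\in F(\mathbb B(u_0,r))$.*

*Proof.* Choose $0<\kappa<\kappa'<\rho$ with $|y-F(u_0)|<\kappa r$. Apply Theorem 2.3 to $|F-y|$ on $\mathbb B(u_0,r)$. We obtain an interior point $\bar u$ of this ball such that, with $d=|F(\bar u)-y|$,

$$|F(u)-y|\ge d-\kappa|u-\bar u|\qquad(u\in\mathbb B(u_0,r)). \tag{3.1}$$

Suppose that $d>0$, and put $e=(F(\bar u)-y)/d$. Fix $\tau>0$ so small that $\kappa'\tau<d$, that $\mathbb B(\bar u,\tau)\subset\mathbb B(u_0,r)$, and that $F$ is $\omega$-continuous on $\mathbb B(\bar u,\tau)$. Multiplying $\omega$ by a constant preserves (1.3), so we may assume

$$|u-v|^2\ge\psi\big(|F(u)-F(v)|^2\big)\qquad(u,v\in\mathbb B(\bar u,\tau)). \tag{3.2}$$

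Set

$$\eta=(d-\kappa\tau)^2-(d-\kappa'\tau)^2>0.$$

Let $N=2^m$, and choose $\zeta>0$ with $(2dN+N^2)\zeta\le\eta/4$ and $16N^3\zeta\le\eta$. Note that $\tau$ and $\eta$ do not depend on $N$.

*Step 1: a tree of approximate descent steps.* We attach a point $u_a$ to each binary word $a$ of length at most $N$. The empty word receives $\bar u$. The other words are treated one at a time, in order of length. If $a^-$ is $a$ without its last letter, we require

$$|u_a-u_{a^-}|\le\frac\tau N,\qquad F(u_a)=F(u_{a^-})-\frac{\kappa'\tau}{N}e+b_a, \tag{3.3}$$

where the error $b_a$ satisfies

$$|\langle b_a,e\rangle|<\zeta,\qquad|\langle b_a,b_{a'}\rangle|<\zeta\quad\text{for all previously chosen } b_{a'}. \tag{3.4}$$

This is possible. Indeed, $\mathbb B(u_{a^-},\tau/N)$ lies in $\mathbb B(\bar u,\tau)$, where $F$ is bounded. Since $\kappa'<\rho$, the point $F(u_{a^-})-(\kappa'\tau/N)e$ belongs to the weak closure of its image. Finally, (3.4) defines a weak neighborhood of $0$.

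For $\xi\in\{0,1\}^N$ and $1\le j\le N$, let $u_j(\xi)$ and $b_j(\xi)$ correspond to the first $j$ letters of $\xi$. Put $u_j(\xi)=\bar u$ for $j\le0$ and $u_j(\xi)=u_N(\xi)$ for $j>N$. We write $\mathbb E$ for the average over $\xi$.

*Step 2: each branch accumulates a definite error.* By (3.3),

$$F(u_N(\xi))-y=(d-\kappa'\tau)e+\sum_{j=1}^Nb_j(\xi).$$

By (3.1), this vector has norm at least $d-\kappa\tau$. Expanding its square and using (3.4), we get

$$\sum_{j=1}^N|b_j(\xi)|^2\ge\eta-(2dN+N^2)\zeta\ge\tfrac34\eta. \tag{3.5}$$

*Step 3: branches separate at every scale.* Let $h\in\{1,2,4,\dots,N\}$ and let $c$ be an integer with $-h<c<N$. There are at most $2N$ such integers. Let $\xi'$ be obtained from $\xi$ by changing the letter in position $\max(c,0)+1$. The map $\xi\mapsto\xi'$ is a bijection, and $u_j(\xi)=u_j(\xi')$ for $j\le c$. Put

$$I_c=\{j:c<j\le c+h,\ 1\le j\le N\},\qquad z_c(\xi)=|F(u_{c+h}(\xi))-F(u_{c+h}(\xi'))|^2.$$

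The difference defining $z_c$ equals $\sum_{j\in I_c}(b_j(\xi)-b_j(\xi'))$, and all the words occurring in this sum are distinct. Hence

$$z_c(\xi)\ge\sum_{j\in I_c}\big(|b_j(\xi)|^2+|b_j(\xi')|^2\big)-4N^2\zeta.$$

Each $j\in\{1,\dots,N\}$ lies in exactly $h$ of the sets $I_c$. By (3.5),

$$\sum_c\mathbb Ez_c\ge\tfrac32h\eta-8N^3\zeta\ge h\eta.$$

Applying (2.3) with the threshold $h\eta/(4N)$ gives

$$\sum_c\mathbb E\,\psi(z_c)\ge2N\,\psi\Big(\frac{h\eta}{4N}\Big). \tag{3.6}$$

*Step 4: summation over the scales.* The two branches agree at times $c$ and $c-h$. So $u_{c+h}(\xi)-u_{c+h}(\xi')$ is the difference of their second differences, and (3.2) yields

$$\mathbb E\,\psi(z_c)\le4\,\mathbb E|u_{c+h}-2u_c+u_{c-h}|^2.$$

On each branch, $\sum_c|u_{c+1}-u_c|^2\le\tau^2/N$. Thus (3.6) and Lemma 3.2 give

$$\sum_{h\in\{1,2,4,\dots,N\}}\frac{2N}{h^2}\,\psi\Big(\frac{h\eta}{4N}\Big)\le\frac{16\tau^2}N,\qquad\text{that is,}\qquad\sum_{i=0}^m4^i\psi(2^{-i-2}\eta)\le8\tau^2.$$

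Let $m\to\infty$. Since $\psi$ is increasing,

$$\int_0^{\eta/4}\frac{\psi(z)}{z^3}dz\le\frac{32}{\eta^2}\sum_{i\ge0}4^i\psi(2^{-i-2}\eta)<\infty.$$

By Lemma 2.1 this contradicts (1.3). Therefore $d=0$. ∎

*Remark 3.1.* If $\omega(t)=o(\sqrt t)$, Step 2 with $N=1$ is already contradictory for small $\tau$, because $\eta$ has order $\tau$ while $|b_1|^2=o(\tau)$. That is a descent argument of the classical kind. The tree is what reaches the exponent $1/2$ and the weaker moduli allowed by (1.3).

**Theorem 3.4.** *Let $\omega$ satisfy (1.3), and let $F:\Omega\to H$ be locally $\omega$-continuous with a $\rho$-stable approximation $(F_n)$. Suppose that $\mathbb B(u_0,r)\subset\Omega$ and $|y-F(u_0)|<\rho r$. Then:*

(i) *$F(u)=y$ has exactly one solution $\bar u\in\Omega$, and $|\bar u-u_0|\le|y-F(u_0)|/\rho$;*

(ii) *for large $n$, $F_n(u)=P_ny$ has exactly one solution $u_n\in\Omega\cap H_n$, and $u_n\to\bar u$ strongly.*

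*In particular, if $\Omega=H$, then $F$ is a homeomorphism of $H$ with a $(1/\rho)$-Lipschitz inverse.*

*Proof.* Lemma 3.1 and Theorem 3.3 give the existence of $u_n$ and $\bar u$. Applying (2.1) to $P_nu$ and $P_nv$ and passing to the limit gives $|F(u)-F(v)|\ge\rho|u-v|$ on $\Omega$. This proves (i). By (2.1), $u_n$ is unique and, for large $n$,

$$\rho|u_n-P_n\bar u|\le|P_ny-F_n(P_n\bar u)|\to0.\qquad\blacksquare$$

For variational inclusions this gives a result with no monotonicity assumption on $A$, $B$ or $S$.

**Corollary 3.5.** *Let $\omega$ satisfy (1.3), let $\lambda>0$, and let $T^n,T$ be maximal monotone. Assume that*

(i) *$S,A,B$ are locally $\omega$-continuous and bounded on bounded sets;*

(ii) *$J_\lambda^{T^n}\to J_\lambda^T$ uniformly on bounded sets;*

(iii) *the maps $F_n=P_n\big[S-J_\lambda^{T^n}\circ(S-\lambda(A-B))\big]$ satisfy (2.1) on $H_n$, with $\rho>0$ independent of $n$.*

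*Then $\mathrm{VI}(T,A,B,S)$ has a unique solution, which is the strong limit of the zeros of $F_n$ in $H_n$.*

*Proof.* By the definition of the resolvent, the solutions are the zeros of $F=S-J_\lambda^T\circ(S-\lambda(A-B))$; see [1, Lemma 3.1]. This map is locally $\omega$-continuous, and (i) and (ii) give (2.2). Apply Theorem 3.4. ∎

### 3.1. A Perturbed Iterative Algorithm

Let $S$ be stable and let $(A,B)$ be admissible for $S$. The algorithm of [1, Section 3.1] evaluates $S^{-1}$. We replace this operation by finite-dimensional problems. Fix $z_0\in H$ and positive numbers $\varepsilon_m\to0$. Given $z_m$:

(a) solve (1.2) with $y=z_m$ for $n=1,2,\dots$, and let $v_m$ be the first solution with $|S(v_m)-z_m|\le\varepsilon_m$;

(b) put $z_{m+1}=J_\lambda^{T^m}\big(z_m-\lambda(A-B)(v_m)\big)$.

**Theorem 3.6.** *Assume that*

(i) *$S$ is stable and locally $\omega$-continuous, and $\omega$ satisfies (1.3);*

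(ii) *$(A,B)$ is admissible for $S$, and $0<\lambda<2(\alpha-\gamma)/(k+\gamma)^2$;*

(iii) *$T^m,T$ are maximal monotone, and $T^m$ graph-converges to $T$.*

*Then $\mathrm{VI}(T,A,B,S)$ has a unique solution $\bar u$, step (a) always terminates, and $v_m\to\bar u$ strongly.*

*Proof.* By Theorem 3.4 and the continuity of $S$, step (a) terminates and $S$ is bijective. The rest follows the argument of [1]. The map $f=(A-B)\circ S^{-1}$ is $(\alpha-\gamma)$-strongly monotone and $(k+\gamma)$-Lipschitz, so $I-\lambda f$ has a Lipschitz constant $q<1$. Let $\bar z$ be the unique fixed point of $J_\lambda^T\circ(I-\lambda f)$. Then $\bar u=S^{-1}(\bar z)$ is the unique solution, and

$$|z_{m+1}-\bar z|\le q|z_m-\bar z|+\lambda(k+\gamma)\varepsilon_m+\big|(J_\lambda^{T^m}-J_\lambda^T)(\bar z-\lambda f(\bar z))\big|.$$

The last two terms tend to $0$, so $z_m\to\bar z$. Finally, $\rho|v_m-\bar u|\le\varepsilon_m+|z_m-\bar z|$. ∎

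## 4. A STABLE MAP WHICH IS NOT ONTO

Choose an orthonormal basis $(e_j)$ such that each $H_n$ is spanned by an initial segment. It suffices to obtain (1.1) for all initial segments. So in the construction we assume $H=\ell^2$ and $H_n=\operatorname{span}(e_1,\dots,e_n)$, and we put $P_0=0$.

The model is the linear map $x\mapsto(\sum_jx_j,x_1,x_2,\dots)$ of $\ell^1$. Its $n$th section discards $x_n$, but $x_n$ can be recovered from the first component. In $\ell^2$ we shall only be able to recover the signed square of the discarded coordinate in a Lipschitz way. A change of variables will compensate for this.

Let $\mathbb B=\mathbb B(0,1)$. For $x\in\mathbb B$ put $\sigma_j(x)=\sum_{i\ge j}x_i^2$. For $v\in L^2(0,1)$ define $M_v:\mathbb B\to H$ by

$$(M_vx)_j=\operatorname{sgn}(x_j)\Big(\int_{\sigma_{j+1}(x)}^{\sigma_j(x)}v(s)^2ds\Big)^{1/2}.$$

Summation and the triangle inequality give

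$$\sigma_j(M_vx)=\int_0^{\sigma_j(x)}v^2,\qquad|M_vx-M_{\tilde v}x|\le\|v-\tilde v\|_2. \tag{4.1}$$

**Lemma 4.1.** *Let $v\in W^{1,2}(0,1)$ and $x,x'\in\mathbb B$. Then*

$$|M_vx-M_vx'|\le\big(\|v\|_\infty+2\|\sqrt s\,v'(s)\|_2\big)|x-x'|. \tag{4.2}$$

*If in addition $x,x'\in H_n$, then*

$$|P_{n-1}(M_vx-M_vx')|\le\big(\|v\|_\infty+2\|v'\|_2\big)|P_{n-1}(x-x')|+\|v'\|_2\,|x_n^2-(x'_n)^2|. \tag{4.3}$$

*Proof.* By density and (4.1), we may assume $v\in C^1[0,1]$. Write

$$(M_vx)_j=a_jx_j,\qquad a_j=\Big(\int_0^1v(s_{j,\theta})^2d\theta\Big)^{1/2},\qquad s_{j,\theta}=\sigma_{j+1}(x)+\theta x_j^2.$$

We differentiate along a segment, specified below. Since $a_j$ is an $L^2$ norm, it is Lipschitz along the segment, and almost everywhere

$$a_j\le\|v\|_\infty,\qquad\sum_jx_j^2\dot a_j^2\le\sum_jx_j^2\int_0^1v'(s_{j,\theta})^2\,\dot s_{j,\theta}^2\,d\theta.$$

For every nonnegative function $\phi$, a change of variable gives

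$$\sum_jx_j^2\int_0^1\phi(s_{j,\theta})\,d\theta\le\int_0^1\phi(s)\,ds.$$

For (4.2), use the segment from $x$ to $x'$. There $|\dot s_{j,\theta}|\le2\sqrt{s_{j,\theta}}\,|x-x'|$, by the Cauchy–Schwarz inequality. Taking $\phi(s)=sv'(s)^2$ bounds the norm of $(a_j\dot x_j+x_j\dot a_j)_j$ by the right side of (4.2). Integrate over the segment for finitely many coordinates, and let their number increase.

For (4.3), sum only over $j<n$. These coordinates of $M_vx$ depend only on the pair $(P_{n-1}x,x_n^2)$. The pair ranges over the convex set $\{(\hat x,m):m\ge0,\ |\hat x|^2+m\le1\}$. Along a segment in this set,

$$|\dot s_{j,\theta}|\le2|P_{n-1}(x-x')|+|x_n^2-(x_n')^2|.$$

Take $\phi=(v')^2$ and integrate. ∎

**Lemma 4.2.** *Suppose that the modulus $\omega$ does not satisfy (1.3). There is a positively homogeneous, norm-preserving bijection $Y:H\to H$ such that:*

(i) *$Y(H_n)=H_n$ and $Y(e_n)=e_n$ for all $n$;*

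(ii) *$Y$ is $\omega$-continuous on bounded sets;*

(iii) *there is $C$, independent of $n$, such that for unit vectors $x,x'\in H_n$ with images $y,y'$,*

$$|x-x'|\le C\Big(|P_{n-1}(y-y')|+\big|\,y_n|y_n|-y_n'|y_n'|\,\big|\Big).$$

*Proof.* Normalize $\omega(1)=1$, and put $w_0(z)=\sqrt{\psi(z)/z}$ on $(0,1]$. By Lemma 2.1, $w_0$ is nondecreasing, $w_0\le1$, and $w_0(z)/z\in L^2(0,1)$. Define

$$w(z)=c\Big(z+\int_0^1\min(z,s)\frac{w_0(s)}{s^2}ds\Big),$$

where $c>0$ is chosen so that $\int_0^1w^2=1$. The function $w$ is continuous, increasing and concave, with $w(0)=0$. Also

$$w(z)\ge c\big(z+(1-z)w_0(z)\big)\ge c\,w_0(z).$$

Its derivative $w'(z)=c\big(1+\int_z^1w_0(s)s^{-2}ds\big)$ belongs to $L^2(0,1)$. This follows from Hardy's inequality $\|\int_z^1\phi(s)\,ds/s\|_2\le2\|\phi\|_2$, applied to $\phi(s)=w_0(s)/s$.

Let $\Psi(z)=\int_0^zw^2$, a homeomorphism of $[0,1]$. Since $w$ is increasing and concave,

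$$zw'(z)\le w(z),\qquad\tfrac13zw(z)^2\le\Psi(z)\le zw(z)^2. \tag{4.4}$$

Put $v=1/(w\circ\Psi^{-1})$, so that $\int_0^sv^2=\Psi^{-1}(s)$. A vector is determined by its signs and the numbers $\sigma_j$. Hence (4.1) shows that $M_v$ and $M_w$ are mutually inverse bijections of $\mathbb B$. They preserve signs, supports and the unit sphere. Define

$$Y(x)=|x|\,M_v(x/|x|),\qquad Y(0)=0.$$

Only (ii) and (iii) remain to be checked.

Let $x,x'\in\mathbb B$ with $0<t=|x-x'|\le1$. Put $z=\omega(t)^2$ and $\tilde v=\min(v,1/w(z))$. Then $\tilde v$ is Lipschitz, and

$$\|v-\tilde v\|_2^2\le\int_0^{\Psi(z)}v^2=z.$$

The substitution $s=\Psi(r)$ and (4.4) give

$$\int_0^1s\,\tilde v'(s)^2ds=\int_z^1\frac{\Psi\,(w')^2}{w^6}dr\le\int_z^1\frac{w'}{w^3}dr\le\frac1{2w(z)^2}.$$

Now $w(z)\ge cw_0(z)=ct/\omega(t)$. By (4.1), and by (4.2) applied to $\tilde v$,

$$|M_vx-M_vx'|\le2\sqrt z+\frac{3t}{w(z)}\le C_0\,\omega(t),\qquad C_0=2+3/c.$$

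The final bound is trivial for $t>1$.

Next let $R\ge2$, $0<|x'|\le|x|\le R$ and $t=|x-x'|$. Since $r\mapsto r\omega(2t/r)$ is nondecreasing,

$$|Y(x)-Y(x')|\le t+C_0|x'|\,\omega(2t/|x'|)\le t+C_0R\,\omega(t).$$

The last bound also holds for $x'=0$. As $t\le2R\,\omega(t)/\omega(2R)$, this proves (ii).

For (iii) we have $x=M_wy$ and $x'=M_wy'$. The first $n-1$ coordinates are controlled by (4.3) applied to $w$, because

$$|y_n^2-(y_n')^2|\le\big|\,y_n|y_n|-y_n'|y_n'|\,\big|.$$

The last coordinate is $x_n=\chi(y_n|y_n|)$, where $\chi(s)=\operatorname{sgn}(s)\sqrt{\Psi(|s|)}$. This odd continuous function is Lipschitz, since for $s>0$

$$0\le\chi'(s)=\frac{w(s)^2}{2\sqrt{\Psi(s)}}\le\frac{w(s)}{\sqrt s}\le\|w'\|_2.\qquad\blacksquare$$

**Theorem 4.3.** *Suppose that the modulus $\omega$ does not satisfy (1.3). There is a positively homogeneous map $S_*:H\to H$ such that:*

(i) *$S_*$ is $\omega$-continuous on bounded sets and satisfies (1.1) with $\rho=1$;*

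(ii) *its range is closed, nowhere dense, and contains no nonzero multiple of $e_1$;*

(iii) *for every right-hand side outside the range, the Galerkin solutions are bounded and have no strongly convergent subsequence.*

*Proof.* Write $y^+$ and $y^-$ for the coordinatewise positive and negative parts of $y$, and let $g(y)=|y^+|-|y^-|$. Define

$$S_0(x)=(g(y),y_1,y_2,\dots),\qquad y=Y(x).$$

The function $g$ is Lipschitz, so $S_0$ is $\omega$-continuous on bounded sets. Also $|S_0(x)|\le\sqrt2\,|x|$. The range of $S_0$ is the graph of $g$, which is a cone with the properties in (ii).

We prove stability. Let $x,x'\in H_n$, with images $y,y'$ under $Y$, and put $\delta=|P_nS_0(x)-P_nS_0(x')|$. The vector $P_nS_0(x)$ consists of $g(y)$ and $\hat y=P_{n-1}y$. Considering the two signs of $y_n$, we find

$$|y^+|=\max\{|\hat y^+|,\ |\hat y^-|+g(y)\},\qquad|y^-|=\max\{|\hat y^-|,\ |\hat y^+|-g(y)\}.$$

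When $x$ is replaced by $x'$, each of $|\hat y^\pm|$ changes by at most $\delta$. Hence each of $|y^\pm|$ changes by at most $2\delta$. Since $|x|^2=|y^+|^2+|y^-|^2$,

$$\big||x|-|x'|\big|\le3\delta. \tag{4.5}$$

Suppose first that $x$ and $x'$ are unit vectors. Then

$$y_n|y_n|=|y^+|^2-|\hat y^+|^2-|y^-|^2+|\hat y^-|^2$$

changes by at most $12\delta$. Lemma 4.2(iii) gives $|x-x'|\le C_1\delta$, with $C_1=13C$.

For arbitrary nonzero $x,x'$, with norms $r,r'$, homogeneity and (4.5) give

$$\begin{aligned}|x-x'|&\le|r-r'|+C_1\Big|P_nS_0(x)-\frac r{r'}P_nS_0(x')\Big|\\&\le3\delta+C_1\big(\delta+\sqrt2\,|r-r'|\big)\le(3+6C_1)\delta.\end{aligned}$$

If one of the vectors is zero, (4.5) suffices. Thus $S_*=(3+6C_1)S_0$ satisfies (i) and (ii).

The Galerkin solutions are bounded, by (1.1) and $S_*(0)=0$. By continuity, a strong limit of a subsequence would solve the original equation. This proves (iii). ∎

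*Remark 4.1.* We have $S_0(e_n)=e_1+e_{n+1}$. The Galerkin solutions of $S_0(u)=e_1$ are therefore simply $u_n=e_n$.

Combining the two directions gives the main result.

**Theorem 4.4.** *For any modulus $\omega$ and any sequence $(H_n)$ as in Section 1, the following statements are equivalent:*

(i) *$\int_0^1t\,\omega(t)^{-4}dt=\infty$;*

(ii) *every stable, locally $\omega$-continuous map $S:H\to H$ is onto;*

(iii) *for every such $S$ and every $y\in H$, the solutions of (1.2) converge strongly;*

(iv) *for every such $S$, every pair $(A,B)$ admissible for $S$, and every maximal monotone $T$, the problem $\mathrm{VI}(T,A,B,S)$ has a solution.*

*Proof.* If (i) holds, Theorem 3.4 gives (ii) and (iii), and Theorem 3.6 with $T^m=T$ gives (iv). If (i) fails, $S_*$ contradicts (ii) and (iii). With $A=S_*-e_1$, $B=0$ and $T=0$, it also contradicts (iv). ∎

*Remark 4.2.* The map $S_*$ is uniformly continuous on bounded sets. We do not know whether a counterexample can be uniformly continuous on all of $H$.

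## 5. SENSITIVITY ANALYSIS FOR QUASI-VARIATIONAL INEQUALITIES

Let $p$ range over a metric space $\mathcal P$. For $u\in\Omega$, let $\varphi_{u,p}$ be a proper, convex, lower semicontinuous function on $H$. Consider the problem

$$\text{find } u\in\Omega\text{ such that } 0\in A(u,p)+\partial\varphi_{u,p}(S(u,p)). \tag{5.1}$$

When $\varphi_{u,p}$ is the indicator function of a closed convex set $K(u,p)$, this is a quasi-variational inequality. We do not require the sets $K(u,p)$ to be translates of one another. The solutions of (5.1) are the zeros of

$$F(u,p)=S(u,p)-J_1^{\partial\varphi_{u,p}}\big(S(u,p)-A(u,p)\big).$$

We write $\operatorname{haus}(\varphi,\varphi')$ for the Hausdorff distance between the epigraphs in $H\times\mathbb R$. For indicator functions it is the Hausdorff distance between the sets. Square-root estimates of the following kind are classical (see [4]). We include the short proof.

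**Lemma 5.1.** *Let $\varphi,\varphi'$ be proper, convex and lower semicontinuous, with $\operatorname{haus}(\varphi,\varphi')\le\delta$. If $x=J_1^{\partial\varphi}(z)$ and $x'=J_1^{\partial\varphi'}(z)$, then*

$$|x-x'|\le\delta+\sqrt{2\delta(1+|z-x|)}.$$

*Proof.* The vector $\nu=(z-x,-1)$ is an outer normal to the epigraph of $\varphi$ at $X=(x,\varphi(x))$. Define $\nu'$ and $X'$ in the same way. Then $\langle\nu,X'-X\rangle\le\delta|\nu|$ and $\langle\nu',X-X'\rangle\le\delta|\nu'|$. Adding these gives $|x-x'|^2\le\delta(2|\nu|+|x-x'|)$, which implies the claim. ∎

Let $\mu$ be a modulus, and let $\bar u\in\Omega$ solve (5.1) at $\bar p$. We use the following assumptions:

(H1) for each $p$, the maps $A(\cdot,p)$ and $S(\cdot,p)$ are locally Lipschitz;

(H2) for each $p$, there is $C_p$ such that $\operatorname{haus}(\varphi_{u,p},\varphi_{u',p})\le C_p\,\mu(|u-u'|)$ on $\Omega$;

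(H3) $F(\cdot,p)$ is stable on $\Omega$, with $\rho$ independent of $p$;

(H4) $F(\bar u,\cdot)$ is continuous at $\bar p$.

**Theorem 5.2.** *Assume (H1)–(H4) and*

$$\int_0^1\frac{t\,dt}{\mu(t)^2}=\infty, \tag{5.2}$$

*which holds in particular for $\mu(t)=t$. Then for $p$ near $\bar p$, problem (5.1) has exactly one solution $u(p)\in\Omega$. It is the strong limit of the zeros of $P_nF(\cdot,p)$ in $\Omega\cap H_n$, and*

$$|u(p)-\bar u|\le\rho^{-1}|F(\bar u,p)|.$$

*Thus $u(\cdot)$ is continuous at $\bar p$. It is Lipschitz at $\bar p$ if $F(\bar u,\cdot)$ is.*

*Proof.* Fix $p$, and write $z(u)=S(u,p)-A(u,p)$ and $J_u=J_1^{\partial\varphi_{u,p}}$. Let $u_0\in\Omega$. Comparing $J_u$ with $J_{u_0}$ by Lemma 5.1 shows that $|z(u)-J_uz(u)|$ is bounded near $u_0$. A second application of the lemma gives, near $u_0$,

$$|J_uz(u)-J_{u'}z(u')|\le C\sqrt{\mu(|u-u'|)}+|z(u)-z(u')|.$$

Since $t=O(\sqrt{\mu(t)})$ near $0$, the map $F(\cdot,p)$ is locally $\omega$-continuous for the modulus $\omega=\sqrt\mu$. For this modulus, (5.2) is (1.3).

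Choose $r$ with $\mathbb B(\bar u,r)\subset\Omega$. By (H4), $|F(\bar u,p)|<\rho r$ for $p$ near $\bar p$. Apply Theorem 3.4 on this ball with $y=0$. ∎

Condition (5.2) cannot be weakened, even when $A$ and $S$ are translations.

**Theorem 5.3.** *Let $\mu$ be a modulus for which (5.2) fails. Let $\Omega$ be the open unit ball, let $\mathcal P=\mathbb R$, and let $A(u,p)=S(u,p)=u-pe_1$. There are finite continuous convex functions $\varphi_u$, independent of $p$, such that $\bar u=0$ solves (5.1) at $\bar p=0$ and (H1)–(H4) hold, but (5.1) has no solution for $p\ne0$.*

*Proof.* Take $S_*$ from Theorem 4.3 for $\omega=\sqrt\mu$, and put $G=I-S_*$. On $\Omega$ the map $G$ is bounded, and $|G(u)-G(u')|^2\le C\mu(|u-u'|)$ for some $C$. In the manner of McShane's extension formula, define

$$\varphi_u(x)=\sup_{u'\in\Omega}\Big\{\tfrac12|G(u')|^2-\langle x,G(u')\rangle-\tfrac C2\mu(|u-u'|)\Big\}.$$

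These functions are finite, convex and Lipschitz in $x$. Subadditivity of $\mu$ gives $\sup_x|\varphi_u(x)-\varphi_v(x)|\le\frac C2\mu(|u-v|)$, and hence (H2). Moreover,

$$\varphi_u(x)+\tfrac12|x|^2=\tfrac12\sup_{u'\in\Omega}\big\{|x-G(u')|^2-C\mu(|u-u'|)\big\}.$$

This expression is at least $\frac12|x-G(u)|^2$, and it vanishes at $x=G(u)$. Its minimizer $J_1^{\partial\varphi_u}(0)$ is therefore $G(u)$. It follows that

$$F(u,p)=u-pe_1-G(u)=S_*(u)-pe_1.$$

The remaining assertions follow from Theorem 4.3. ∎
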